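# On the amount of nonstationarity that high-dimensional autocovariance inference can tolerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Guerrier, Li and Ke proposed a paired-block multiplier bootstrap for the max-norm error of a truncated autocovariance matrix estimator, for time series that need not be stationary. We determine how much nonstationarity this and any other method can tolerate. We keep their setting: a fixed lag, six moments, geometric functional dependence, nondegenerate variances, unrestricted cross-sectional correlation, and dimension $d\to\infty$ with $\log d\le n^\beta$, $\beta<1/19$. Let $V$ bound the total variation over time of each autocovariance. The law of the error can be estimated uniformly consistently when $V$ is of smaller order than a threshold, and not when $V$ is of larger order. For the paired-block bootstrap with its best deterministic block size, the threshold is $n/\log^6d$. For the best resampling scheme with centered, data-independent weights, it is $n/\log^4d$. For the best method of any kind, it is $n/(\log d\,\log\log d)^2$. Above the last threshold we find the exact order of the extra width that a uniformly valid confidence band needs.

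**Keywords:** bootstrap, change points, heavy tails, minimax lower bound, time series.

## 1. Introduction

Simultaneous inference on the autocovariances of many time series must cope with heavy tails, serial dependence and changes in the dynamics. Truncation deals with the first difficulty. Lou and Wu [12] proved a Gaussian approximation for truncated means of independent vectors. Zhang [23] and Wang and Tsay [18] obtained error bounds for robust covariance and autocovariance estimators under dependence. Gaussian approximation for maxima of dependent sums is also well developed [4, 13, 24, 25], and sharp rates for independent sums are now available without covariance restrictions [8].

Xu et al. [22] consider the three difficulties together. They estimate the time average of the lag-$\ell$ autocovariance matrix by averaging truncated products. Critical values come from multiplying differences of adjacent block sums by Gaussian variables. Their Theorem 4.2 states the validity of this bootstrap under assumptions that allow arbitrary nonstationarity, but its proof takes the products to be stationary. This leaves open how far the theorem extends, and whether another method could go further.

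The obstacle is that a deterministic movement of the autocovariances can be mistaken for sampling noise. In fixed dimension, Gonçalves and White [10] studied the effect of heterogeneous means on block bootstraps. Wu and Zhao [21] used differences of block means to estimate a long-run variance in the presence of a trend. Chan [3] developed difference-based estimators that allow a growing number of change points. In high dimensions, Bücher and Decker [2] remove an estimated change before resampling. These works give sufficient conditions. We know of no earlier necessary condition, in terms of the dimension, on the amount of nonstationarity.

We measure nonstationarity by the total variation $V$ of each autocovariance over the sample. In the setting of [22], stated in Section 2, we obtain three thresholds for estimating the law of the max-norm error.

| Methods allowed | Threshold for $V$ | Result |
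|---|---|---|
| Paired-block bootstrap, any deterministic block size | $n/\log^6d$ | Theorem 3.1 |
| Resampling with centered, data-independent weights | $n/\log^4d$ | Theorem 3.2 |
| All methods | $n/(\log d\,\log\log d)^2$ | Theorem 4.1, Corollary 4.3 |

In each row, some method is uniformly consistent if $V$ is of smaller order than the threshold, and none is if $V$ is of larger order. Thus the theorem of [22] needs a restriction on nonstationarity, and its bootstrap can be improved. However, no choice of data-independent blocks, tapers or multipliers reaches the statistical limit.

Section 2 sets up the problem. Section 3 treats resampling, and Section 4 treats arbitrary methods. Section 5 concludes. All proofs are in the supplementary material that follows it.

### 1.1. Notation

We write $|\cdot|_q$ for vector norms, $\|\cdot\|_{\max}$ for the entrywise matrix norm and $\|\cdot\|_q$ for the $L_q$ norm. Put
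$$L=\log d,\qquad \nu=V/n,\qquad \Phi_\Gamma(x)=\mathbb P\big(|N(0,\Gamma)|_\infty\le x\big).$$
Positive constants $c,C$ do not depend on $n$, $d$, $V$ or the process, and may change between occurrences. "With high probability" means with probability tending to one.

## 2. Preliminary

### 2.1. Dependence and nonstationarity

Fix a lag $\ell\ge0$. We observe $X_{1-\ell},\dots,X_n\in\mathbb R^d$, so that there are $n$ products
$$H_i=\operatorname{vec}(X_{i-\ell}X_i^\top),\qquad 1\le i\le n.$$
The process has mean zero and the form $X_i=G_i(\dots,\epsilon_{i-1},\epsilon_i)$, with iid innovations. It may depend on $n$. Let $X_{i,\{t\}}$ denote $X_i$ with $\epsilon_t$ replaced by an independent copy. The functional dependence measure of Wu [20] is
$$\delta_{s,6}=\sup_{i,j}\|X_{i,j}-X_{i,\{i-s\},j}\|_6 .$$

**Assumption 1.** For all $i,j$, all $s\ge0$, every entry $u$ and every $\mathcal S\subset\{1,\dots,n\}$,
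$$\|X_{i,j}\|_6\le A,\qquad \delta_{s,6}\le Ae^{-s/A},\qquad \operatorname{Var}\Big(\sum_{i\in\mathcal S}H_{i,u}\Big)\ge|\mathcal S|/A.$$

These are the moment, dependence and nondegeneracy conditions of [22, Section 4]. Let $\mathcal P(V)$ be the class of processes that satisfy Assumption 1 and
$$\max_u\sum_{i=1}^{n-1}|\mathbb EH_{i+1,u}-\mathbb EH_{i,u}|\le V. \tag{1}$$
Higher moments may vary freely. The constant $A$ is fixed and at least a number $A_0(\ell)$ given in Lemma D.1.

**Remark 1.** Piecewise constant autocovariances with $K$ change points satisfy (1) with $V=2A^2K$. Conversely, all our lower bounds use autocovariance matrices that change at most $V$ times. The three thresholds therefore apply equally to the number of change points.

### 2.2. The truncated estimator and its Gaussian approximation

Let $\psi_\tau(x)=\operatorname{sign}(x)\min(|x|,\tau)$ act entrywise, and set $h_i=\psi_\tau(H_i)$. In vectorized form, the target, the estimator and its error are
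$$\Sigma=\frac1n\sum_{i=1}^n\mathbb EH_i,\qquad \widehat\Sigma=\frac1n\sum_{i=1}^nh_i,\qquad T=\sqrt n\,|\widehat\Sigma-\Sigma|_\infty .$$
Subtracting the product of the truncated sample means, as in [22], changes none of our results; see Section B. The following assumption is in force throughout. It uses the truncation level of [22].

**Assumption 2.** We have $n,d\to\infty$, $1\le V\le n$, $L\le n^\beta$ for a fixed $\beta<1/19$, and $\tau\asymp(n^{16/19}/L)^{1/3}$.

Write $F_P$ and $q_P$ for the distribution and quantile functions of $T$ under $P$. Let $\Gamma=\operatorname{Cov}(n^{-1/2}\sum_iH_i)$.

**Proposition 2.1.** Uniformly over all processes satisfying Assumption 1, $\sup_x|F_P(x)-\Phi_\Gamma(x)|\to0$.

This is a version of [22, Corollary 4.1] with the finite-sample covariance. We include a proof that does not use stationarity. Condition (1) plays no role here. It matters only when $F_P$ must be learned from the data.

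### 2.3. Consistency and linear resampling

A data-dependent distribution function $\widehat F$, with quantile function $\widehat q$, is called *consistent* if
$$\sup_{P\in\mathcal P(V)}\mathbb E_P\sup_x|\widehat F(x)-F_P(x)|\to0 .$$
If $\sup_x|\widehat F-F_P|\le\delta$, then $\widehat q(a)$ lies between $q_P(a-\delta)$ and $q_P(a+\delta)$. By Proposition 2.1, consistency therefore gives $P(T\le\widehat q(a))\to a$ uniformly over $\mathcal P(V)$.

A *linear resampling scheme* is a random vector $W\in\mathbb R^n$ that is independent of the data and satisfies $\sum_iW_i=0$. Its law is otherwise arbitrary and may depend on $n,d,V,A,\ell$. It estimates $F_P$ by the conditional law, given the data, of
$$T^*=\Big|\sum_{i=1}^nW_ih_i\Big|_\infty .$$
Examples are the moving block bootstrap [11], the tapered block bootstrap [15], the dependent wild bootstrap [17] and subsampling, applied to the $h_i$ with deterministic tuning. Each may be preceded by a linear detrending that removes constants.

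## 3. Limits of linear resampling

### 3.1. The paired-block bootstrap

Take a deterministic block size $1\le S\le n/2$ and form $R=\lfloor n/(2S)\rfloor$ consecutive pairs of blocks. The scheme of [22] has $W_i=e_r/\sqrt n$ on the first block of pair $r$ and $W_i=-e_r/\sqrt n$ on the second. The $e_r$ are iid standard normal, and leftover indices get weight zero.

**Theorem 3.1.** Let $\Delta_S=1/S+\nu S^2$.

(i) If $L^2\Delta_S\to0$ and $S\le n^{1/7}$, the paired-block bootstrap is consistent.

(ii) If $L^2\Delta_S\to\infty$ and $V\ge3L^2$, there are $P_n\in\mathcal P(V)$ such that
$$P_n\big(T\le\widehat q(a)\big)\to1\qquad\text{for every }a\in(0,1).$$

In particular, some block size is consistent if $\nu L^6\to0$, and every block size fails as in (ii) if $\nu L^6\to\infty$.

**Remark 2.** For $L\asymp n^\beta$, Xu et al. take $S\asymp n^{(1-\beta)/5}$. Part (ii) then applies once $V/n^{(3-8\beta)/5}\to\infty$. Hence the conclusion of their Theorem 4.2 does not hold for all nonstationary processes allowed by its assumptions.

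### 3.2. Arbitrary weights

Smoother weights do better. Given a nonzero filter $w=(w_1,\dots,w_k)$ with sum zero, extended by zeros, define
$$W_i=\frac1{\sqrt n\,|w|_2}\sum_{r=0}^{n-k}e_rw_{i-r}. \tag{2}$$
The benefit of tapering is classical [11, 15]. The main content of the next theorem is that no further gain is possible within linear resampling.

**Theorem 3.2.**

(i) Suppose $\nu L^4\to0$, and let $b=\lceil\min(\nu^{-1/4},n^{1/7})\rceil$. Then scheme (2) with $w_s=\sin(2\pi s/b)$, $1\le s\le b$, is consistent.

(ii) If $\nu L^4\to\infty$, no linear resampling scheme is consistent.

**Remark 3.** The proof of (ii) shows that consistency for stationary processes alone forces
$$|W|_2\to_{\mathbb P}1,\qquad |W|_\infty=O_{\mathbb P}(L^{-7/2}),\qquad \sum_i(W_{i+1}-W_i)^2=O_{\mathbb P}(L^{-2}).$$
Such weights are nearly constant over stretches much shorter than $L$. They cannot cancel changes in the autocovariances that last for such a stretch.

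## 4. Optimal inference under nonstationarity

### 4.1. Extrapolated block differences

Define the overlapping version of the paired-block covariance estimator by
$$\widehat\Gamma_b=\frac1{2bn}\sum_{r=0}^{n-2b}D_{r,b}D_{r,b}^\top,\qquad D_{r,b}=\sum_{s=1}^b(h_{r+s}-h_{r+b+s}).$$
Let $\widehat\Gamma_b^+$ be a positive semidefinite matrix closest to $2\widehat\Gamma_{2b}-\widehat\Gamma_b$ in max-norm. The extrapolation is the flat-top device of Politis and Romano [16]. Max-norm projection is also standard; see, for example, [1].

**Theorem 4.1.** If $\nu L^2\log^2L\to0$, then $\Phi_{\widehat\Gamma_b^+}$ with $b=\lceil3A\log L\rceil$ is consistent.

**Remark 4.** The three upper bounds have a common explanation. It suffices to estimate $\Gamma$ to accuracy $o(L^{-2})$, and nonstationarity contributes an error $\nu b^2$ at bandwidth $b$. Serial dependence contributes $1/b$ for paired blocks, $1/b^2$ for the smooth filter and $e^{-b/A}$ after extrapolation.

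### 4.2. A lower bound for all methods

A *band* is any pair of statistics $(\check\Sigma,\check q)$, possibly randomized. Its center need not be $\widehat\Sigma$. It is *honest* at level $1-\alpha$ if
$$\liminf_n\inf_{P\in\mathcal P(V)}P\big(\sqrt n\,|\check\Sigma-\Sigma|_\infty\le\check q\big)\ge1-\alpha .$$
We compare $\check q$ with the critical value of an oracle who knows $F_P$ and works at a higher confidence level $1-\alpha'$.

**Theorem 4.2.** Fix $0<\alpha'<\alpha<1/2$. Suppose $\nu L^2\log^2L\to\infty$, and put
$$r_n=\sqrt{\nu L}\,\log(e/\nu).$$

(i) For every band honest at level $1-\alpha$,
$$\liminf_n\sup_{P\in\mathcal P(V)}P\big(\check q\ge q_P(1-\alpha')+cr_n\big)\ge1-2\alpha .$$

(ii) Some band honest at level $1-\alpha$ and centered at $\widehat\Sigma$ satisfies
$$\inf_{P\in\mathcal P(V)}P\big(\check q\le q_P(1-\alpha')+Cr_n\big)\to1 .$$

**Corollary 4.3.** If $\nu L^2\log^2L\to\infty$, no estimator of $F_P$ is consistent.

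**Remark 5.** The lower bound uses random episodes that start at rate of order $\nu$ and last about $\log(e/\nu)$ steps. They are rare enough to satisfy geometric dependence. The same data can then be read as a stationary series or, conditionally on the episodes, as a series with change points. The two readings have different targets. Confounding of a rough mean with noise underlies the bounds of Wang et al. [19], and Diebold and Inoue [9] discuss the confusion of regime switches with persistence.

## 5. Conclusion

Under Assumptions 1 and 2, nonstationarity does not obstruct Gaussian approximation, but it limits calibration. The paired-block bootstrap, linear resampling as a whole, and unrestricted methods have three different thresholds.

We have not studied $V$ of exactly the threshold order. Theorem 3.2(ii) does not cover data-dependent weights, although Corollary 4.3 does. Our examples have strongly correlated coordinates, which the assumptions permit, and the thresholds may be larger when $\Gamma$ is well conditioned. Finally, the optimal method solves a convex program over $d^2\times d^2$ matrices, and a cheaper method would be useful.

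# Supplementary material

## A. Auxiliary lemmas

We use four published results. Let $\Gamma,\Gamma'$ be $D\times D$ covariance matrices with $D\ge2$, and let $\Delta=\|\Gamma-\Gamma'\|_{\max}$. Suppose the diagonal of $\Gamma$ lies between two fixed positive constants, on which $C$ may depend.

**(G1)** [7, Theorem 2.1] Let $\xi_1,\dots,\xi_J$ be independent and centered, with $|\xi_r|_\infty\le B$, $B\ge1$, and $\operatorname{Cov}(J^{-1/2}\sum_r\xi_r)=\Gamma$. Then
$$\sup_x\Big|\mathbb P\Big(\Big|J^{-1/2}\sum_r\xi_r\Big|_\infty\le x\Big)-\Phi_\Gamma(x)\Big|\le C\Big(\frac{B^2\log^5(DJ)}J\Big)^{1/4}.$$

**(G2)** [7, Proposition 2.1] $\sup_x|\Phi_\Gamma(x)-\Phi_{\Gamma'}(x)|\le C\sqrt\Delta\,\log D$.

**(G3)** (Nazarov's inequality [6, Lemma A.1]) For all $x$ and $t>0$, $\Phi_\Gamma(x+t)-\Phi_\Gamma(x)\le Ct\sqrt{\log D}$.

**(G4)** For all $x$ and $t>0$, $\Phi_\Gamma(x)\le\Phi_{\Gamma'}(x+2t)+C\Delta t^{-2}\log D$. This needs no condition on the diagonals.

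For (G4), let $f_\lambda(y)=\lambda^{-1}\log\sum_u(e^{\lambda y_u}+e^{-\lambda y_u})$. By [5, Theorem 1], the expectations of $g\circ f_\lambda$ under the two Gaussian laws differ by at most $(\|g''\|_\infty/2+\lambda\|g'\|_\infty)\Delta$. Take $\lambda=\log(2D)/t$ and a smooth $g$ that falls from 1 to 0 on $[x+t,x+2t]$.

For a variable $\zeta_i$ attached to time $i$, write $\zeta_i^{(m)}=\mathbb E(\zeta_i\mid\epsilon_t,\ |t-i|\le m)$.

**Lemma A.1.** Let $\zeta_{i,u}$ be functions of the innovations, with $i\in\mathcal S\subset\{1,\dots,n\}$ and at most $d^4$ values of $u$. Let $m_0$ be an integer with $\log^2n\le m_0\le n$. Suppose that $|\zeta_{i,u}|\le B$, $\|\zeta_{i,u}\|_2\le\sigma$, and $\|\zeta_{i,u}-\zeta_{i,u}^{(m)}\|_2\le Be^{-cm}$ for all $m\ge m_0$. Then
$$\mathbb E\max_u\Big|\sum_{i\in\mathcal S}(\zeta_{i,u}-\zeta_{i,u}^{(m_0)})\Big|\le CBL\log n,$$
$$\mathbb E\max_u\Big|\sum_{i\in\mathcal S}(\zeta_{i,u}-\mathbb E\zeta_{i,u})\Big|\le C\big(\sigma\sqrt{m_0|\mathcal S|L}+Bm_0L\big).$$

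*Proof.* Since $(d^4)^{1/L}=e^4$, it suffices to bound each sum in the norm $\|\cdot\|_L$. We drop $u$.

Suppose that $\xi_i$ is centered, is bounded by $2B$, and depends only on innovations within distance $m$ of $i$. Variables in the same residue class modulo $2m+1$ are independent. Hölder's inequality across classes and $e^x\le1+x+x^2e^{|x|}$ give
$$\log\mathbb E\exp\Big(\lambda\sum_i\xi_i\Big)\le3m\lambda^2e^{6mB|\lambda|}\sum_i\mathbb E\xi_i^2. \tag{3}$$

Apply (3), with $2m$ in place of $m$, to $\xi_i=\zeta_i^{(2m)}-\zeta_i^{(m)}$ and $\lambda=\pm c/(12B)$. For $m\ge m_0$ the right side is at most $Cmne^{-cm}\le C$. Hence $\|\sum_i\xi_i\|_L\le CBL$. It takes $O(\log n)$ doublings to pass from $m_0$ to some $m\ge n^2$. For that $m$, interpolation gives $\|\zeta_i-\zeta_i^{(m)}\|_L\le2Be^{-2cm/L}\le2Be^{-2cn}$. This proves the first bound.

For the second, also apply (3) to $\xi_i=\zeta_i^{(m_0)}-\mathbb E\zeta_i$. Its right side is at most $Cm_0|\mathcal S|\sigma^2\lambda^2$ for $|\lambda|\le1/(m_0B)$. This gives $\|\sum_i\xi_i\|_L\le C(\sigma\sqrt{m_0|\mathcal S|L}+Bm_0L)$. ∎

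From now on $p=\lfloor\sqrt{d-1}\rfloor$, so that $\log p\sim L/2$. The next lemma uses the grouping argument of Montgomery-Smith [14].

**Lemma A.2.** Let $\eta_{rk}$ be independent uniform signs. Uniformly over deterministic vectors $a$, with high probability
$$\max_{k\le p}\sum_ra_r\eta_{rk}\ge|a|_2/2 .$$
If $L|a|_\infty^2\le|a|_2^2$, the right side can be replaced by $\sqrt L\,|a|_2/25$.

*Proof.* Take $1\le q\le L/10$ disjoint groups $G$ of indices. By the Paley–Zygmund inequality and symmetry, $\sum_{r\in G}a_r\eta_{rk}\ge|a_G|_2/2$ with probability at least $3/32>e^{-3}$. The sum over ungrouped indices is nonnegative with probability at least $1/2$. All these events hold for a given $k$ with probability at least $e^{-0.3L}/2$. Hence they hold for some $k\le p$ with high probability.

A single group gives the first claim. Under the extra condition, greedy grouping yields $\lfloor L/10\rfloor$ groups with $|a|_2^2/L\le|a_G|_2^2\le2|a|_2^2/L$. This gives the second claim. ∎

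## B. Proof for Section 2

We first record consequences of Assumption 1. Hölder's inequality gives $\|H_{i,u}\|_3\le A^2$ and shows that the $L_3$ dependence measure of $H$ is at most $Ce^{-s/A}$. Since $\psi_\tau$ is 1-Lipschitz,
$$\|h_{i,u}-h_{i,u}^{(m)}\|_2\le Ce^{-m/A},\qquad |\operatorname{Cov}(h_{i,u},h_{i',v})|\le Ce^{-|i-i'|/A}, \tag{4}$$
and the same bounds hold for $H$. The third moment also gives
$$\|H_{i,u}-h_{i,u}\|_1\le C\tau^{-2},\qquad\|H_{i,u}-h_{i,u}\|_{3/2}\le C\tau^{-1},\qquad\mathbb Eh_{i,u}^4\le C\tau. \tag{5}$$
Truncation therefore changes each covariance by at most $C\min(\tau^{-1},e^{-|i-i'|/A})$. Since $\tau\ge cn^{5/19}\ge cL^5$,
$$\Big\|\operatorname{Cov}\Big(n^{-1/2}\sum_ih_i\Big)-\Gamma\Big\|_{\max}\le\frac{C\log\tau}\tau=o(L^{-2}). \tag{6}$$
The diagonal of $\Gamma$ lies in $[1/A,C]$.

*Proof of Proposition 2.1.* By (5),
$$\sqrt{nL}\,|\mathbb E\widehat\Sigma-\Sigma|_\infty\le C(L/n^{1/19})^{7/6}\to0.$$
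Let $M=\lfloor n^{2/19}\rfloor$ and $m=\lceil\log^2n\rceil$. Split the sample into $J=\lfloor n/M\rfloor$ segments with lengths between $M$ and $2M$. Delete the last $2m$ indices of each segment, at most $2mn/M$ in total. Let $\xi_r$ be $\sqrt{J/n}$ times the sum of $h_i^{(m)}-\mathbb Eh_i$ over what remains of segment $r$. The $\xi_r$ are independent and bounded by $C\sqrt M\tau$.

Apply the first bound of Lemma A.1 to the retained indices and the second to the deleted ones. This gives
$$\mathbb E\Big|\sqrt n(\widehat\Sigma-\mathbb E\widehat\Sigma)-J^{-1/2}\sum_r\xi_r\Big|_\infty\le C\Big(m\sqrt{\frac LM}+\frac{\tau mL}{\sqrt n}\Big)=o(L^{-1/2}).$$
By (4) and (6), the covariance of $J^{-1/2}\sum_r\xi_r$ differs from $\Gamma$ in max-norm by at most $C(m/M+ne^{-m/A})+o(L^{-2})=o(L^{-2})$. Finally,
$$\frac{M\tau^2\log^5(dn)}J\le C\Big(\frac L{n^{1/19}}\Big)^{13/3}\log^5n\to0.$$
The claim follows from (G1), (G2) and (G3). ∎

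For $\widehat\mu=n^{-1}\sum_i\psi_\tau(X_i)$, Lemma A.1 and the bias bound $C\tau^{-5}$ give $\mathbb E|\widehat\mu|_\infty\le C\sqrt{L/n}\,\log n$. Subtracting $\widehat\mu\widehat\mu^\top$ thus changes $T$ by $o_{\mathbb P}(L^{-1/2})$, which is negligible by (G3).

## C. Quadratic covariance estimators

For a deterministic $n\times n$ matrix $Q$, put
$$\widehat\Gamma(Q)=\sum_{i,i'}Q_{ii'}h_ih_{i'}^\top,\qquad \mathcal B(Q)=\sum_{i,i'}|Q_{ii'}-1/n|\,e^{-|i-i'|/A}.$$
If $W\sim N(0,Q)$, the conditional distribution function of $T^*$ is $\Phi_{\widehat\Gamma(Q)}$.

**Lemma C.1.** Let $Q$ be symmetric with zero row sums. Suppose $|Q_{ii'}|\le3/n$, and $Q_{ii'}=0$ for $|i-i'|>k$, where $1\le k\le4n^{1/7}$. Then
$$\|\widehat\Gamma(Q)-\Gamma\|_{\max}\le C\{\mathcal B(Q)+\nu k^2\}+\Xi,$$
where $\Xi\ge0$ and $\sup_{P\in\mathcal P(V)}\mathbb E_P\Xi=o(L^{-2})$.

*Proof.* Let $\theta_i=\mathbb Eh_i$. Because the row sums vanish,
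$$\mathbb E\widehat\Gamma(Q)=\sum_{i,i'}Q_{ii'}\operatorname{Cov}(h_i,h_{i'})-\frac12\sum_{i,i'}Q_{ii'}(\theta_i-\theta_{i'})(\theta_i-\theta_{i'})^\top .$$
By (4) and (6), the first sum is within $C\mathcal B(Q)+o(L^{-2})$ of $\Gamma$. The $\theta_i$ are bounded, and (1) and (5) give $\sum_i|\theta_{i+s,u}-\theta_{i,u}|\le sV+Cn\tau^{-2}$. So the entries of the second sum are at most $C(\nu k^2+k\tau^{-2})$ in absolute value, and $k\tau^{-2}=o(L^{-2})$.

Next, $\widehat\Gamma(Q)_{uv}=n^{-1}\sum_i\zeta_i$ with $\zeta_i=h_{i,u}\sum_{i'}nQ_{ii'}h_{i',v}$. By (4) and (5), Lemma A.1 applies with
$$B=Ck\tau^2,\qquad\sigma=Ck\sqrt\tau,\qquad m_0=2k+\lceil\log^2n\rceil.$$
To check its approximation condition, replace each factor $h$ by $h^{(m-k)}$. We obtain
$$L^2\,\mathbb E\|\widehat\Gamma(Q)-\mathbb E\widehat\Gamma(Q)\|_{\max}\le C\big\{(\tau L^5n^{-4/7})^{1/2}+\tau^2L^3n^{-5/7}\big\}.$$
This tends to zero because $\tau L^5\le Cn^{10/19}$ and $\tau^2L^3\le Cn^{13/19}$. ∎

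The covariance $Q^w$ of the weights (2) has zero row sums, bandwidth at most $k$, and entries bounded by $1/n$. For $k\le i\le n-k$,
$$nQ^w_{ii'}=\rho_w(i-i'),\qquad\text{where }\rho_w(s)=|w|_2^{-2}\sum_rw_rw_{r+s}. \tag{7}$$
The other rows contribute at most $Ck/n$ to $\mathcal B(Q^w)$.

## D. A family of test processes

We embed an additive array $g_j+y_k$ in the autocovariance matrix. Such arrays are the standard way to show that (G2) is sharp; compare [7].

Let $\gamma=1/\{24(2\ell+1)\}$. Let $U_i$ be iid and symmetric, with $U_i^2$ taking two positive values, $\mathbb EU_i^2=\gamma$ and $\mathbb EU_i^4=1$. Put $\sigma_i=U_{i-\ell}^2$. Let $Z_{ij}$, $j\le p$, be iid standard normal and independent of $U$.

A *perturbation* is a causal process $(Y_{ik})_{k\le p}$, driven by innovations independent of $(U,Z)$, with
$$\|Y_{ik}\|_6\le c_0,\qquad\delta_{s,6}(Y)\le e^{-s/6}.$$
It may be deterministic. For $\mu\in[-1/L,1/L]^p$, define
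$$X_{i,0}=U_i,\qquad X_{i,(j,k)}=\frac{\kappa\,(\sigma_iZ_{ij}+\sigma_i^2\mu_j+Y_{ik})}{U_{i-\ell}},\qquad j,k\le p .$$
Repeat a coordinate to reach dimension $d$. The *main entries* of $H_i$ are
$$X_{i-\ell,0}X_{i,(j,k)}=\kappa(\sigma_iZ_{ij}+\sigma_i^2\mu_j+Y_{ik}), \tag{8}$$
together with their transposes if $\ell=0$. All other entries except $(0,0)$ are called *minor*.

Choose $c_0\le1/2$ so small that $\|X_{i,(j,k)}\|_2\le\kappa$ for large $n$. Then choose $\kappa\le1/2$ so small that every minor entry satisfies
$$\operatorname{Var}(H_{i,u})\le\gamma\kappa^2,\qquad\Gamma_{uu}\le\gamma\kappa^2. \tag{9}$$
This is possible for the following reasons. For $\ell\ge1$, the products $X_{i-\ell,(j,k)}U_i$ are uncorrelated over $i$ and have variance at most $\gamma\kappa^2$. The other minor entries carry a factor $\kappa^2$, so the argument for (4) bounds both quantities by $C(\ell)\kappa^4$.

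Define $z$ by $\mathbb P(|N(0,1)|>z)=1/p$. Then $z\sim\sqrt L$. For iid standard normal $g_1,\dots,g_p$, both $\max_jg_j$ and $\max_j|g_j|$ equal $z+O_{\mathbb P}(L^{-1/2})$.

**Lemma D.1.**

(i) The process $X$ has mean zero and satisfies Assumption 1 with a constant $A_0(\ell)$. It belongs to $\mathcal P(V)$ if $Y$ is stationary. It also does if $Y$ is deterministic and the vector $(Y_{ik})_k$ changes at most $V$ times for $1\le i\le n$.

(ii) Uniformly over $\mu$ and over perturbations with $\max_k\operatorname{Var}(n^{-1/2}\sum_iY_{ik})\le L^{-2}$,
$$T=\kappa z+O_{\mathbb P}(L^{-1/2}).$$

*Proof.* (i) The mean vanishes by the symmetry of $U$. The moment and dependence bounds hold because $|U_i|$ is bounded above and below.

The $(0,0)$ entries are uncorrelated over time and have a fixed positive variance. Given $(U,Y)$, every other entry is a polynomial in $Z$ of degree one or two. Its top-degree Hermite component has a coefficient bounded away from zero, and these components are orthogonal at different times. This proves the variance condition.

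If $Y$ is stationary, $\mathbb EH_i$ is constant. If $Y$ is deterministic, $\mathbb EH_i$ depends on $i$ only through $(Y_{ik})_k$; for $\ell\ge1$, only the main entries have nonzero mean. The nonconstant entries of $\mathbb EH_i$ lie in $[-\kappa,\kappa]$, so each change adds at most one to (1).

(ii) By Proposition 2.1 it suffices to consider $N(0,\Gamma)$. Its main entries can be written as $\kappa(g_j+\mu_jg_0+y_k)$. Here $g_1,\dots,g_p$ are iid standard normal, $g_0$ is normal with bounded variance, and the $y_k$ are centered normal with variances at most $L^{-2}$. Their largest absolute value is therefore $\kappa z+O_{\mathbb P}(L^{-1/2})$. The $(0,0)$ entry is $O_{\mathbb P}(1)$. By (9) and a union bound, all minor entries are at most $\kappa\sqrt{6\gamma L}\le\kappa\sqrt L/2$ in absolute value with high probability. ∎

In Section E we take $\mu=0$ and use the following perturbations. Each satisfies the variance condition in (ii).

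- *Spikes:* the $Y_{ik}$ are iid, equal to $\pm c_0L^4$ with probability $L^{-24}/2$ each, and zero otherwise.
- *Differences:* $Y_{ik}=(c_0/4)(\xi_{ik}-\xi_{i-1,k})$, with iid standard normal $\xi_{ik}$.
- *Steps:* $Y$ is deterministic, with values in $\{0,\pm c_0\}$.

Since $\tau\ge cn^{5/19}$, with high probability no main entry is truncated. If $Y=0$, with high probability no entry at all is truncated.

For any weights $W$, put $\omega^2=\sum_iW_i^2\sigma_i^2$. Then $\sum_iW_i\sigma_iZ_{ij}=\omega g_j$, where the $g_j$ are iid standard normal and independent of $(W,U)$. Thus, with high probability,
$$T^*\ge\kappa\big(\omega\max_jg_j+M_Y\big),\qquad M_Y=\max_k\sum_iW_iY_{ik}. \tag{10}$$
Let $|\nabla W|_2^2=\sum_{i=0}^n(W_{i+1}-W_i)^2$, with $W_0=W_{n+1}=0$. For differences, the sums in $M_Y$ are conditionally iid normal given $W$, and so
$$M_Y=(c_0/4)\,|\nabla W|_2\,\sqrt L\,(1+o_{\mathbb P}(1)). \tag{11}$$

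## E. Proofs for Section 3

*Proof of Theorem 3.1.* (i) The covariance $Q$ of the weights satisfies the conditions of Lemma C.1 with $k=2S$. Its entries equal $1/n$ when both indices lie in one block. At lag $s$, this fails for at most $sn/S+2S$ indices. Hence $\mathcal B(Q)\le C(1/S+S/n)$. Consistency follows from Lemma C.1, (G2) and Proposition 2.1.

(ii) We construct processes covered by Lemma D.1(ii) for which
$$\sqrt L\,(T^*-\kappa z)\to\infty\quad\text{in probability}. \tag{12}$$
Markov's inequality then gives the same divergence for each conditional quantile $\widehat q(a)$. Since $\sqrt L(T-\kappa z)$ is bounded in probability, the claim follows.

The variable $\omega^2$ has mean $2RS/n\in[1-1/R,1]$ and variance at most $C/R$. If $R\ge L^2$, then $\omega=1+O_{\mathbb P}(1/L)$, and by (10) it suffices to show that $\sqrt L\,M_Y\to\infty$. Split the values of $n$ into three subsequences.

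**Case 1: $1/S\ge\nu S^2$.** Then $S=o(L^2)$, so $R\ge L^2$ eventually. Use differences. With high probability $|\nabla W|_2^2\ge4n^{-1}\sum_re_r^2\ge1/S$. By (11), $\sqrt L\,M_Y\ge cL/\sqrt S\to\infty$.

**Case 2: $1/S<\nu S^2$ and $R\ge L^2$.** Let $J=\min(R,\lfloor V/2\rfloor)\ge L^2$. Set $Y_{ik}=c_0\eta_{rk}$ on the first block of pair $r\le J$, and $Y_{ik}=0$ elsewhere. Every array of signs gives a step process in $\mathcal P(V)$. Draw the signs at random and put $a_r=c_0Se_r/\sqrt n$. With high probability,
$$L|a|_\infty^2\le|a|_2^2,\qquad |a|_2^2\ge cS^2J/n\ge c\min(S,\nu S^2).$$
Lemma A.2 gives $\sqrt L\,M_Y\ge cL\min(S,\nu S^2)^{1/2}\to\infty$.

**Case 3: $1/S<\nu S^2$ and $R<L^2$.** Use the same steps with $J=R$. Now $S\ge n/(4L^2)$. Since $\max_jg_j\ge0$ with high probability, (10) and Lemma A.2 give $T^*\ge c|e_1|\sqrt n/L^2$. This implies (12).

In Cases 2 and 3, averaging shows that (12) holds for some deterministic sequence of sign arrays.

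For the last assertion, if $\nu L^6\to0$, take $S=\lfloor\min(\nu^{-1/3},n^{1/7})\rfloor$. If $\nu L^6\to\infty$, use $\Delta_S\ge\nu^{1/3}$ and note that $V\ge n/L^6\ge3L^2$ eventually. ∎

*Proof of Theorem 3.2.* (i) The sine filter has $|w|_2^2=b/2$ and $\sum_r(w_{r+1}-w_r)^2\le C/b$. Therefore
$$0\le1-\rho_w(s)=\frac{\sum_r(w_{r+s}-w_r)^2}{2|w|_2^2}\le\frac{Cs^2}{b^2}.$$
By (7), $\mathcal B(Q^w)\le C(b^{-2}+b/n)$. Both this and $\nu b^2$ are $o(L^{-2})$. Apply Lemma C.1, (G2) and Proposition 2.1.

(ii) Suppose that $W$ is consistent. Averaging over the data shows that the unconditional law of $T^*$ is uniformly close to $F_P$. Hence
$$T^*=\kappa z+O_{\mathbb P}(L^{-1/2}) \tag{13}$$
uniformly over the processes in $\mathcal P(V)$ covered by Lemma D.1(ii). The law of $(W,U,Z)$ is the same for all of them. Conclusions about it can therefore be carried from one process to the next.

**Step 1: The weights are small.** Use spikes and condition on $W$. Choose $i_0$ with $|W_{i_0}|=|W|_\infty$. For each $k$, with probability at least $L^{-24}/4$, there is a spike of the sign of $W_{i_0}$ at $i_0$ and the remaining terms have a nonnegative sum. Since $pL^{-24}\to\infty$, we get $M_Y\ge c_0L^4|W|_\infty$ with high probability. On the other hand, (10) and (13) give $M_Y\le C\sqrt L$ with high probability. Thus
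$$|W|_\infty=O_{\mathbb P}(L^{-7/2}). \tag{14}$$

**Step 2: The weights have unit scale.** Take $Y=0$. The main entries contribute $\kappa\omega\max_j|g_j|$ to $T^*$, so (13) gives $\omega\le1+O_{\mathbb P}(1/L)$. In particular, $|W|_2\le C\omega=O_{\mathbb P}(1)$. Given $W$, the variable $\omega^2$ has mean $|W|_2^2$ and variance at most $C|W|_\infty^2|W|_2^2$. Hence $|W|_2^2=\omega^2+o_{\mathbb P}(1)$.

The process is stationary and $\sum_iW_i=0$, so we may center all entries. The $(0,0)$ entry then contributes $O_{\mathbb P}(1)$. Each minor entry has one of finitely many fixed sub-exponential laws and is independent along residue classes modulo $2\ell+1$. Apply Bernstein's inequality on each class, conditionally on $W$ and with exponent $3L$. By (9) and a union bound, with high probability all minor entries contribute at most
$$\kappa|W|_2\sqrt{6(2\ell+1)\gamma L}+C|W|_\infty L\le\kappa\sqrt L\,\big(1/2+o_{\mathbb P}(1)\big).$$
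By (13), the maximum in $T^*$ is therefore attained at a main entry with high probability. It follows that
$$\omega=1+O_{\mathbb P}(1/L),\qquad|W|_2\to_{\mathbb P}1. \tag{15}$$
Combining (10), (13) and (15), we obtain
$$M_Y\le O_{\mathbb P}(L^{-1/2}) \tag{16}$$
for differences, and uniformly for steps with at most $V$ changes.

**Step 3: The weights are smooth.** Use differences. By (11) and (16),
$$|\nabla W|_2=O_{\mathbb P}(1/L). \tag{17}$$

**Step 4: Smooth weights respond to steps.** Let $b=\lceil\nu^{-1/4}\rceil$, which is $o(L)$. Split the sample into intervals $I$ of length $b$, with fewer than $b$ indices left over. Put $W(I)=\sum_{i\in I}W_i$. The Cauchy–Schwarz inequality on each interval gives
$$0\le|W|_2^2-\frac1b\sum_IW(I)^2\le b^2|\nabla W|_2^2+b|W|_\infty^2 .$$
By (14), (15) and (17), $\sum_IW(I)^2=b(1+o_{\mathbb P}(1))$.

Select each interval independently with probability $\nu b/4\le1/2$. Set $Y_{ik}=c_0\eta_{Ik}$ on the selected intervals, with independent random signs, and $Y_{ik}=0$ elsewhere. The expected number selected is at most $V/4$, and $V\to\infty$. So $Y$ has at most $V$ changes with high probability. By uniformity, (16) holds for this random choice of steps.

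Let $a_I=c_0W(I)$ for selected $I$, and $a_I=0$ otherwise. By (14),
$$\max_IW(I)^2=O_{\mathbb P}(b^2L^{-7})=o_{\mathbb P}(\nu b^2/L).$$
Given $W$, the variable $|a|_2^2$ has mean $c_0^2\nu b^2(1+o_{\mathbb P}(1))/4$. Its conditional variance is at most $\max_IW(I)^2$ times this mean. Hence $|a|_2^2\ge c\nu b^2$ and $L|a|_\infty^2\le|a|_2^2$ with high probability. Lemma A.2 now gives, with high probability,
$$\sqrt L\,M_Y\ge cLb\sqrt\nu\ge c(\nu L^4)^{1/4}\to\infty .$$
This contradicts (16). ∎

## F. Proofs for Section 4

*Proof of Theorem 4.1.* We have $\widehat\Gamma_b=\widehat\Gamma(Q^w)$, where $w$ consists of $b$ ones followed by $b$ minus ones. For this filter, $\rho_w(s)=1-3|s|/(2b)$ when $|s|\le b$. Thus $2\widehat\Gamma_{2b}-\widehat\Gamma_b=\widehat\Gamma(Q)$ for a matrix $Q$ with $Q_{ii'}=1/n$ whenever $|i-i'|\le b$ and $4b\le i\le n-4b$. Consequently $\mathcal B(Q)\le C(e^{-b/A}+b/n)$.

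Lemma C.1 applies with $k=4b$ whenever $b\le n^{1/7}$. The projection at most doubles the error, because $\Gamma$ is positive semidefinite. Hence
$$\|\widehat\Gamma_b^+-\Gamma\|_{\max}\le C(e^{-b/A}+\nu b^2)+\Xi,\qquad\sup_P\mathbb E_P\Xi=o(L^{-2}). \tag{18}$$
For $b=\lceil3A\log L\rceil$, the right side has expectation $o(L^{-2})$. Apply (G2) and Proposition 2.1. ∎

*Proof of Theorem 4.2.* The hypothesis implies $\sqrt L\,r_n\to\infty$, as one sees by treating $\nu\le1/L$ and $\nu>1/L$ separately. It also implies $V/L\to\infty$.

(i) **Step 1: Rare episodes.** Let $b=\lceil\log(e/\nu)\rceil$. Mark each time $t$ independently with probability $\nu/8$, and attach independent signs $\eta_{tk}$ to it. Set $Y_{ik}=c_0\eta_{tk}$, where $t$ is the latest marked time in $(i-b,i]$. If there is none, set $Y_{ik}=0$.

This process is stationary and centered, and $\delta_{s,6}(Y)=0$ for $s\ge b$. For $s<b$, replacing the innovation at time $i-s$ matters only if it or its copy is marked. Since $\nu\le e^{1-s}$ for such $s$,
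$$\delta_{s,6}(Y)\le2c_0(\nu/4)^{1/6}\le e^{-s/6}.$$
Thus $Y$ is a perturbation.

With high probability, at most $V/2$ times in $(1-b,n]$ are marked. Then $Y$ changes at most $V$ times in the sample.

A time is marked and followed by $b-1$ unmarked times with probability at least $7\nu/64$, because $\nu(b-1)\le1$. Any two such events are disjoint or independent. By Chebyshev's inequality, with high probability the sample contains at least $V/16$ episodes of full length $b$.

Given the marks, $\sum_iY_{ik}=\sum_ta_t\eta_{tk}$ with $|a|_\infty\le c_0b$. On the preceding event, $|a|_2^2\ge c_0^2b^2V/16$. Let $\bar Y_k=n^{-1}\sum_iY_{ik}$, and let $k^*$ maximize it. Lemma A.2 gives, with high probability,
$$\sqrt n\,\bar Y_{k^*}\ge cb\sqrt{\nu L}\ge cr_n. \tag{19}$$

**Step 2: Two readings of one sample.** Draw $\mu_1,\dots,\mu_p$ independently of everything else, as iid centered normal variables with variance $n^{-1/2}$. Then $|\mu|_\infty\le1/L$ with high probability. Generate $X$ as in Section D. By Lemma D.1(i), outside events of vanishing probability both of the following hold.

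- Given $\mu$, the process is a stationary member of $\mathcal P(V)$. The main entries of its target are $\kappa\mu_j$.
- Given $(\mu,Y)$, the process is a member $P_{\mu,Y}$ of $\mathcal P(V)$. The main entries of its target are $\kappa(\mu_j+\bar Y_k)$.

An honest band therefore covers both targets with joint probability at least $1-2\alpha-o(1)$. Put $\check\mu_j=\check\Sigma_{0,(j,k^*)}/\kappa-\bar Y_{k^*}/2$. Since $\max(|x-y|,|x+y|)=|x|+|y|$, covering both targets implies
$$\check q\ge\kappa\sqrt n\,\big(|\check\mu-\mu|_\infty+|\bar Y_{k^*}|/2\big). \tag{20}$$

**Step 3: The sampling error cannot be reduced.** Given $(U,Y)$, the data are equivalent to the variables $Z_{ij}+\sigma_i\mu_j$, $1-\ell\le i\le n$. Given these as well, the $\mu_j$ are independent normal variables with common precision
$$v=\sqrt n+\sum_{i=1-\ell}^n\sigma_i^2=n\big(1+O_{\mathbb P}(n^{-1/2})\big).$$
The vector $\check\mu$ is determined by this information and any auxiliary randomization. Among intervals of a given length, a normal law gives most mass to the one centered at its mean. Hence $\sqrt v\,|\check\mu-\mu|_\infty$ is stochastically at least $\max_j|g_j|$, and
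$$\sqrt n\,|\check\mu-\mu|_\infty\ge z-O_{\mathbb P}(L^{-1/2}).$$

Together with (19) and (20), this gives $\check q\ge\kappa z+cr_n$ with probability at least $1-2\alpha-o(1)$. By averaging, the same holds under some $P=P_{\mu,Y}\in\mathcal P(V)$ with deterministic $Y$. For this $P$, Lemma D.1(ii) gives $q_P(1-\alpha')=\kappa z+O(L^{-1/2})=\kappa z+o(r_n)$. This proves (i).

(ii) Take $b=\lceil A\log(e/\nu)\rceil$, which is $O(\log n)$. By (18), with probability tending to one uniformly in $P$,
$$\|\widehat\Gamma_b^+-\Gamma\|_{\max}\le Cr_n^2/L.$$
Put $\delta=(\alpha-\alpha')/4$. On this event, (G4) provides a constant $C_1$ such that, for all $x$,
$$\Phi_\Gamma(x-C_1r_n)-\delta\le\Phi_{\widehat\Gamma_b^+}(x)\le\Phi_\Gamma(x+C_1r_n)+\delta .$$
Let $\check q$ be the $(1-\alpha+\delta)$-quantile of $\Phi_{\widehat\Gamma_b^+}$ plus $C_1r_n$. The right inequality shows that $\check q$ is at least the $(1-\alpha)$-quantile of $\Phi_\Gamma$. By Proposition 2.1, the band $(\widehat\Sigma,\check q)$ is honest. The left inequality and Proposition 2.1 give $\check q\le q_P(1-\alpha')+2C_1r_n$ for large $n$. ∎

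*Proof of Corollary 4.3.* If $\widehat F$ were consistent, the band $(\widehat\Sigma,\widehat q(1-\alpha))$ would be honest. Moreover, $\widehat q(1-\alpha)\le q_P(1-\alpha')$ would hold with probability tending to one uniformly in $P$. This contradicts Theorem 4.2(i). ∎
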